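\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mV}{\mathcal{V}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\title[Gabor fusion frames from difference sets]{A short proof of the
optimality of Gabor fusion frames from difference sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bojarovska and Paternostro proved that the time-frequency shifts of a
difference set, grouped by translation, span an optimally sparse,
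equidistant tight fusion frame, which is an optimal Grassmannian packing.
We give a self-contained proof of about half a page. Polynomial interpolation
identifies the subspaces, and one linear trace identity then gives both their
distance and its optimality. The proof needs no Fourier analysis, no relation
between the parameters of the difference set, and no equality case of the
Welch or simplex bound. We also shorten the proofs of the accompanying
results on mutual coherence.
\end{abstract}

\maketitle

\section{Introduction}

Fusion frames \cite{CKL} represent a signal by its projections onto a family
of subspaces. Such a representation resists noise and erasures best when the
family is tight and its members are far apart \cite{KPCL}. This leads to the
packing problem of Conway, Hardin and Sloane \cite{CHS}, which asks for
subspaces of given number and dimension whose smallest chordal distance is
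maximal. For lines, difference sets are a classical source of solutions
\cite{XZG}.

Bojarovska and Paternostro \cite{BP} used difference sets to pack subspaces of
higher dimension. They took the Gabor system of a difference set and formed
one subspace from the modulations of each translate. Their main result is that
these subspaces are a tight, equidistant and optimally sparse fusion frame,
and an optimal packing. They obtain tightness from the equality case of the
Welch bound, the tightness of full Gabor systems, and a theorem relating local
frames to fusion frames. They compute the distance from frame expansions of
the projections and Plancherel's theorem. For the optimality of the packing
they appeal to \cite[Theorem 4.3]{KPCL}.

A shorter argument can be assembled from the literature. The subspaces are
spanned by canonical basis vectors, a fact used in \cite{BP} for sparsity and
noted again by King \cite[Section 3]{King}. For such subspaces, tightness and
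distances are a matter of counting. This idea is due to Zauner \cite{Zauner};
see also Bodmann and Haas \cite[Section 3]{BH}. One then applies the simplex
bound \cite{Rankin,CHS} with its equality case, for which there are
streamlined proofs in \cite[Section 5]{FJMW} and \cite[Section 2]{FMW}. This
is the simplest earlier argument known to us.

We keep the counting and shorten the last stage. Instead of evaluating a bound
and then showing that it is attained, we sum the squared distances from
\emph{one} subspace to the others. The resulting identity
\eqref{eq:row} gives the distance when applied to the Gabor fusion frame, and
gives optimality when applied to a competitor. The saving over \cite{BP} is
substantial. Over the assembled argument, which is already short, it is
modest: there are fewer steps, but the underlying inequality is the same.
Remark \ref{rem:compare} makes this comparison precise.

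Section \ref{sec:gabor} fixes the notation and treats the two coherence
results of \cite{BP}. There, the strict triangle inequality replaces their
case analysis of the Welch bound. Section \ref{sec:ff} contains the main
theorem and its proof, and can be read directly after
Subsection \ref{sec:background}. None of our proofs relies on a cited result.

\section{Gabor frames from difference sets}\label{sec:gabor}

\subsection{Background}\label{sec:background}
Throughout, $N\geq2$ and $\omega=e^{2\pi i/N}$. Coordinates in $\C^N$ are
indexed by $\Z_N$, and $\{e_n\}_{n\in\Z_N}$ is the canonical basis.
Translations and modulations act by $T_kg(n)=g(n-k)$ and
$M_jg(n)=\omega^{jn}g(n)$.

\begin{definition}
A set $\mK\subseteq\Z_N$ with $K\geq1$ elements is an $(N,K,\lambda)$
\emph{difference set} if, for each nonzero $d\in\Z_N$, the equation $a-b=d$
has exactly $\lambda$ solutions $(a,b)\in\mK\times\mK$. Its \emph{Gabor
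system} is
\[
\Phi_\mK=\{M_jT_kv\}_{j,k\in\Z_N},\qquad v=\chi_\mK/\sqrt K,
\]
where $\chi_\mK$ is the characteristic function of $\mK$.
\end{definition}

Since $a+k=b+\ell$ means $a-b=\ell-k$, the difference set condition can be
restated as
\begin{equation}\label{eq:meet}
|(\mK+k)\cap(\mK+\ell)|=\lambda\qquad\text{for all }k\neq\ell.
\end{equation}

\begin{example}
The differences of distinct elements of $\{0,1,3,9\}\subset\Z_{13}$ are
$\pm1,\dots,\pm6$, each occurring once. This is therefore a $(13,4,1)$
difference set, and any two of its translates have one common point.
\end{example}

\subsection{Coherence}
The \emph{mutual coherence} $\mu(\Phi)$ of a family of unit vectors is the
largest modulus of an inner product of two members with different indices.
The family is \emph{equiangular} if all these moduli agree. The following is
\cite[Theorem 2.9]{BP}. The proof is a condensed form of the one given there,
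and the identity \eqref{eq:char} is classical \cite{Turyn}.

\begin{theorem}\label{th:mu}
For every $(N,K,\lambda)$ difference set $\mK$,
\[
\mu(\Phi_\mK)=\frac{\max\{\lambda,\sqrt{K-\lambda}\}}{K}
=\max\left\{\frac{K-1}{N-1},\sqrt{\frac{N-K}{K(N-1)}}\right\}.
\]
If $\lambda=1$, the second term attains the maximum.
\end{theorem}

\begin{proof}
By definition,
\begin{equation}\label{eq:inner}
K\langle M_jT_kv,M_{j'}T_\ell v\rangle
=\sum_{n\in(\mK+k)\cap(\mK+\ell)}\omega^{mn},\qquad m=j-j'.
\end{equation}
For $k\neq\ell$ the sum has $\lambda$ terms, so its modulus is at most
$\lambda$, with equality at $m=0$. For $k=\ell$ its squared modulus is
\begin{equation}\label{eq:char}
\sum_{a,b\in\mK}\omega^{m(a-b)}=K-\lambda+\lambda\sum_{d\in\Z_N}\omega^{md},
\end{equation}
which equals $K-\lambda$ when $m\neq0$. This proves the first formula. At
$m=0$, \eqref{eq:char} says that $\lambda/K=(K-1)/(N-1)$, which gives the
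second. Finally, $\lambda=1$ forces $K\geq2$, so that
$\sqrt{K-\lambda}\geq\lambda$.
\end{proof}

In \cite[Proposition 2.11]{BP}, equiangular tight frames are excluded for
$N>3$ by equating each of the two terms above with the Welch bound
\cite{Welch} and examining the solutions. Neither that bound nor tightness is
needed.

\begin{proposition}
If $\Phi_\mK$ is equiangular, then $(N,K,\lambda)=(3,2,1)$.
\end{proposition}

\begin{proof}
The moduli $\lambda$ and $\sqrt{K-\lambda}$ both occur in \eqref{eq:inner}
for distinct indices, so $K=\lambda^2+\lambda$, and in particular
$\lambda\geq1$. For $m=1$ and $k\neq\ell$, the right side of \eqref{eq:inner}
is a sum of $\lambda$ \emph{distinct} numbers of modulus one. It can have
modulus $\lambda$ only if $\lambda=1$. Hence $K=2$. The set $\mK$ then has
only two differences, each nonzero residue occurring once, so $N=3$.
\end{proof}

\section{The fusion frame of a difference set}\label{sec:ff}

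We first recall the properties to be proved, in the sense of
\cite{CKL,CHS,CHK}.

\begin{definition}
Let $\{\mV_k\}_{k\in\Z_N}$ be $K$-dimensional subspaces of $\C^N$, with
orthogonal projections $Q_k$.
\begin{enumerate}
\item They form an \emph{$A$-tight fusion frame}, where $A>0$, if
$\sum_k\|Q_kx\|^2=A\|x\|^2$ for all $x$, that is, if $\sum_kQ_k=AI$.
\item They are \emph{equidistant} if the squared \emph{chordal distance}
\[
d_c^2(\mV_k,\mV_\ell)=K-\Tr[Q_kQ_\ell]
\]
is the same for all $k\neq\ell$.
\item They form an \emph{optimal Grassmannian packing} if they maximize
$\min_{k\neq\ell}d_c(\mV_k,\mV_\ell)$ among all families of $N$ subspaces of
dimension $K$ in $\C^N$.
\item Choose an orthonormal basis of each $\mV_k$ and count the nonzero
coordinates of all the chosen vectors. The least possible count is the
\emph{sparsity} of the family with respect to the canonical basis. A tight
fusion frame is \emph{optimally sparse} if no tight fusion frame of $N$
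subspaces of dimension $K$ in $\C^N$ has smaller sparsity.
\end{enumerate}
\end{definition}

The main theorem comprises Theorems 3.4 and 3.5, Corollary 3.6 and
Theorem 3.10 of \cite{BP}.

\begin{theorem}[Bojarovska and Paternostro]\label{th:main}
Let $\mK$ be an $(N,K,\lambda)$ difference set, and let
\[
\mW_k=\Span\{M_jT_kv\}_{j=0}^{N-1},\qquad k\in\Z_N.
\]
These subspaces have dimension $K$, and the family $\{\mW_k\}_{k\in\Z_N}$ is
\begin{enumerate}
\item a $K$-tight fusion frame;
\item equidistant, with $d_c^2=K-\lambda=\dfrac{K(N-K)}{N-1}$;
\item an optimal Grassmannian packing;
\item optimally sparse, with sparsity $KN$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)}]
The elements of $\mW_k$ are the vectors $n\mapsto p(\omega^n)\,v(n-k)$, where
$p$ is a polynomial of degree less than $N$. Such a polynomial takes arbitrary
prescribed values at the $N$ distinct points $\omega^n$. Hence
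\begin{equation}\label{eq:coord}
\mW_k=\Span\{e_n:n\in\mK+k\}.
\end{equation}
So $\dim\mW_k=K$, and the projection $P_k$ onto $\mW_k$ is the diagonal matrix
with diagonal $\chi_{\mK+k}$. A point $n$ lies in $\mK+k$ for exactly the $K$
values $k\in n-\mK$. Thus $\sum_kP_k=KI$.
\end{proof}

\subsection{Equidistance and optimal packing}
The next two claims come from the same identity.

\begin{proof}[Proof of \textup{(ii)} and \textup{(iii)}]
Let $\{\mV_k\}_{k\in\Z_N}$ be any $K$-dimensional subspaces of $\C^N$, with
projections $Q_k$, and write $\sum_\ell Q_\ell=KI+E$. Sum the definition of
$d_c^2(\mV_k,\mV_\ell)$ over all $\ell$. The term $\ell=k$ is zero and
$\Tr Q_k=K$, so
\begin{equation}\label{eq:row}
\sum_{\ell:\,\ell\neq k}d_c^2(\mV_k,\mV_\ell)
=NK-\Tr[Q_k(KI+E)]=K(N-K)-\Tr[Q_kE].
\end{equation}

For the family $\{\mW_k\}$ we have $E=0$ by (i), and
$\Tr[P_kP_\ell]=\lambda$ for $k\neq\ell$ by \eqref{eq:meet}. So each of the
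$N-1$ terms on the left equals $K-\lambda$, and their sum is $K(N-K)$. This is
(ii).

For an arbitrary family, $E$ is Hermitian and $\Tr E=NK-KN=0$. Therefore
\[
\sum_k\Tr[Q_kE]=\Tr[(KI+E)E]=\Tr[E^2]\geq0,
\]
and one of the real numbers $\Tr[Q_kE]$ is nonnegative. For that $k$, the
smallest term on the left of \eqref{eq:row} is at most $K(N-K)/(N-1)$. In view
of (ii), this is (iii).
\end{proof}

\begin{remark}\label{rem:compare}
The inequality $\Tr[E^2]\geq0$ is the standard source of the Welch and simplex
bounds. Summing \eqref{eq:row} over $k$ recovers \cite[(5)]{FMW} for our
parameters. The idea of reading off the common distance from tightness appears
in \cite[Section 4]{KPCL}.

The difference lies in what has to be computed. The argument of
\cite[(5)--(7)]{FMW} expands $\Tr[E^2]$ into a double sum, solves for the mean
of the off-diagonal terms, compares it with their maximum, and rearranges the
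result into a bound on distances. To apply it to $\{\mW_k\}$, one must then
show that the bound is attained. This takes either a discussion of equality,
or the counting relation $\lambda(N-1)=K(K-1)$ and a comparison of the two
formulas. Keeping $k$ fixed avoids both the expansion and this last step,
because the constant $K(N-K)$ is computed once and serves the construction and
its competitors alike. The counting relation, which is equivalent to the last
equality in (ii), comes out as a consequence.
\end{remark}

\subsection{Optimal sparsity}
For the last claim we repeat the argument of \cite{BP}.

\begin{proof}[Proof of \textup{(iv)}]
Orthonormal bases of $N$ subspaces of dimension $K$ consist of $KN$ nonzero
vectors in all, so they have at least $KN$ nonzero coordinates. The bases in
\eqref{eq:coord} have exactly $KN$.
\end{proof}

\begin{remark}
Only the support of $v$ was used to obtain \eqref{eq:coord}. Replace $v$ by
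any nonzero window, and let $\mK$ now denote its support and $K=|\mK|$. Then
(i) and (iv) hold with the same proofs, and
\[
d_c^2(\mW_k,\mW_\ell)=K-|(\mK+k)\cap(\mK+\ell)|.
\]
By \eqref{eq:meet}, the family is equidistant exactly when the support is a
difference set, and in that case all of Theorem \ref{th:main} holds.
\end{remark}

\end{document}
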